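\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm, bm, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ox}{\overline{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\om}{\overline{m}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Fit}{\operatorname{Fit}}

\begin{document}

\title{Dimension-free stability of sparse dictionaries \\ under worst-case noise}
\author{Claude}
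\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garfinkle and Hillar proved that a dictionary is determined by noisy sparse combinations of its atoms, up to an error linear in the noise, with no assumption on the recovered dictionary except its size. For $m$ atoms, sparsity $k$, and codes of norm $\sqrt{k}$, however, their error constant is at least $\binom{m}{k}/k$, and the noise they allow is correspondingly small. We remove this exponential loss. A single set of $O(km^2\log^2 m)$ random codes has the following property for every dictionary satisfying the spark condition, when $m \geq 2k$. Any $m$ atoms that reproduce the data to within $\varepsilon$ agree with the true atoms to within $O(\kappa\varepsilon)$, where $\kappa$ is the restricted condition number of the true dictionary. For bounded $\kappa$, this holds up to noise of order $1/k$, whatever the number of atoms and the signal dimension. The recovered dictionary remains unconstrained and may fail on a constant fraction of the samples that use each atom. The error constant and the order $1/k$ are both optimal for these codes. We also treat oversized dictionaries and general regular support designs, and we show that no comparable guarantee holds for the cyclic design of the earlier work.
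\end{abstract}

\section{Introduction}\label{Intro}

\IEEEPARstart{D}{ictionary} learning looks for a collection of waveforms, or atoms, such that each signal in a dataset is close to a combination of a few of them. Since the work of Olshausen and Field \cite{OF}, learned atoms have often been interpreted as features of the data. That interpretation is justified only if all dictionaries explaining the data have nearly the same atoms, even when the data are noisy.

Garfinkle and Hillar \cite{GH} gave a guarantee of this kind that asks nothing of the learned dictionary beyond a bound on its size. Its weakness is quantitative. With $m$ atoms and $k$ of them per signal, the error constant, the inverse of the admissible noise, and the number of samples all grow at least like $\binom{m}{k}$, up to a factor of $k$. They ask how far these conditions can be relaxed, in particular by probabilistic arguments, and which of them are necessary.

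We show that for random codes the binomial coefficient disappears from all three quantities. The error constant and the admissible noise do not depend on $m$ at all, and the error constant does not depend on $k$ (Thm.~\ref{Main} and Cor.~\ref{Universal}). The noise is still adversarial, and the learned dictionary is still arbitrary.

To fix the model, let $\bA \in \R^{n\times m}$ have columns $\bA_1,\ldots,\bA_m$, and suppose that we observe
\begin{align}\label{Model}
\by_t = \bA\bx_t + \mathbf{n}_t, \quad \|\mathbf{n}_t\|_2 \leq \eta, \quad t = 1,\ldots,N,
\end{align}
where each code $\bx_t$ is \emph{$k$-sparse}, meaning that at most $k$ of its entries are nonzero. The inverse problem is that of \cite{GH}.

\begin{problem}\label{Inverse}
Given the $\by_t$, produce a matrix $\bB$ and $k$-sparse vectors $\ox_t$ with $\|\by_t - \bB\ox_t\|_2 \leq \eta$ for every $t$.
\end{problem}

The most one can hope for is that $\mathbf{BPD}$ is close to $\bA$ for some permutation matrix $\mathbf{P}$ and invertible diagonal matrix $\mathbf{D}$. We assume the usual \emph{spark condition}:
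\begin{align}\label{Spark}
\bA\bz \neq \mathbf{0} \quad \text{for all nonzero $2k$-sparse } \bz.
\end{align}

For $\eta = 0$, uniqueness from combinatorially many samples was established in \cite{GTC, AEB, HS}. Polynomially many suffice when $\bA$ has independent columns \cite{SWW, CG}. Other results concern particular estimators. The $\ell_1$-penalized cost has a local minimum near an incoherent dictionary despite noise and outliers \cite{GJB}, and a criterion combining the $\ell_1$ norm with volume identifies overcomplete dictionaries globally \cite{SH}. Awasthi and Vijayaraghavan \cite{AV} identify dictionaries with small restricted isometry constant from polynomially many samples, using a noise-tolerant test for candidate atoms. None of these results controls every solution of Prob.~\ref{Inverse} when $\eta>0$.

Closest to our aim is the recent work of Peng, Kleinberg, and Garg \cite{PKG}. Their recovery constants do not depend on the dictionary size, and they handle undersized dictionaries and unevenly used atoms, which we do not. They require, however, that the \emph{learned} dictionary have unit columns and a fixed lower restricted isometry constant. As they explain, this prevents the signals of one true support from being shared out among many learned supports. Without such an assumption that sharing can occur, and the pigeonhole argument of \cite{GH} pays a factor $\binom{m}{k}$ for it.

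We instead ask how much data one learned support can explain, summed over all true supports. The answer (Lem.~\ref{Capacity}) is that a $k$-dimensional subspace explains only a small fraction of one support's worth of data, apart from a true support whose span it nearly equals. A dictionary with $m$ atoms has no more supports than the data do, so it cannot afford many subspaces of the inefficient kind. This can be viewed as a noise-stable form of the subspace count in \cite{AEB}.

Sec.~\ref{Results} states the theorem and the examples showing its sharpness. Sec.~\ref{Proofs} proves them, except for Lem.~\ref{Capacity}, whose proof occupies the Appendix. Sec.~\ref{Discussion} lists what remains open.

\section{Results}\label{Results}

Throughout, $2 \leq k < m \leq \om$, where $\om$ is the number of columns of $\bB$. We write $[m] = \{1,\ldots,m\}$ and $\binom{[m]}{k}$ for its $k$-element subsets. For $S \subseteq [m]$, $\R^S$ is the space of vectors supported in $S$ and $\bA_S$ is the restriction of $\bA$ to it. Unmarked norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

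Let $\alpha = \alpha(\bA)$ and $\beta = \beta(\bA)$ be the best constants in
\begin{align}\label{alphabeta}
\alpha\|\bz\| \leq \|\bA\bz\| \leq \beta\|\bz\| \quad \text{for all $2k$-sparse } \bz.
\end{align}
Condition \eqref{Spark} says that $\alpha > 0$, and we then call $\kappa := \beta/\alpha$ the \emph{restricted condition number}. It need not be close to one.

As in \cite{GH}, the supports of the codes form a hypergraph $\cH \subseteq \binom{[m]}{k}$ that is \emph{$r$-regular}: every $i \in [m]$ lies in exactly $r \geq 1$ of its members. Thus $|\cH| = mr/k$.

\begin{definition}\label{OverlapDef}
The \textbf{overlap} of an $r$-regular $\cH$ is the least $\nu$ such that any two distinct indices lie together in at most $\nu r$ members of $\cH$. We set
\begin{align}\label{LambdaDef}
\omega := 1 + \frac{\nu m}{k}, \qquad \Lambda := \frac{\omega}{|\cH|}\binom{\om}{k}.
\end{align}
\end{definition}

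The singleton intersection property of \cite{GH} is exactly the condition $\nu < 1$; the same quantitative form of it appears in \cite{PKG}. Up to the factor $\omega$, the number $\Lambda \geq 1$ counts the supports available to $\bB$ per support present in the data. For the complete hypergraph $\cH = \binom{[m]}{k}$ we have $\nu = (k-1)/(m-1)$ and $\omega \leq 2$, so $\Lambda \leq 2$ when $\om = m$.

A \emph{Gaussian code on $\cH$} is obtained by choosing $S \in \cH$ uniformly and placing independent standard normal entries on $S$. We say that the code \emph{uses} the atoms in $S$. Let
\begin{align*}
\Fit(\bA,\bB,\varepsilon) := \{\bx : \ &\|\bA\bx - \bB\ox\| \leq \varepsilon \\ &\text{for some $k$-sparse } \ox\}.
\end{align*}

\begin{definition}\label{FitDef}
Given $\bA$ and codes $\bx_1,\ldots,\bx_N$, a matrix $\bB$ is an \textbf{$(\varepsilon,\delta)$-fit} if, for each $i \in [m]$, at most a fraction $\delta$ of the codes using $i$ lie outside $\Fit(\bA,\bB,\varepsilon)$.
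\end{definition}

Every solution of Prob.~\ref{Inverse} is a $(2\eta,0)$-fit. A positive $\delta$ allows for samples that are arbitrarily corrupted or that an algorithm fails to encode.

\begin{theorem}\label{Main}
For each $p \in (0,1)$ there are constants $c, C > 0$, depending only on $p$, with the following property. Let $\cH \subseteq \binom{[m]}{k}$ be regular with overlap $\nu \leq p^2$, put $\delta := (1-p)/16$, and draw $N \geq Ckm\om\log^2\om$ independent Gaussian codes on $\cH$. With probability at least $1 - e^{-m}$, the conclusions below hold simultaneously for every $n$, every $\bA \in \R^{n\times m}$ satisfying \eqref{Spark}, every
\begin{align}\label{Threshold}
0 < \varepsilon \leq \frac{c\,\beta}{\kappa^5 k \Lambda\sqrt{\omega}},
\end{align}
and every $(\varepsilon,\delta)$-fit $\bB \in \R^{n\times\om}$.

\textbf{Dictionary Recovery:} There are a permutation matrix $\mathbf{P}$, an invertible diagonal matrix $\mathbf{D}$, and a set $J \subseteq [m]$ with
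\begin{align}\label{Jsize}
|J| \geq m - \frac{2p}{1-p}(\om - m)
\end{align}
such that
\begin{align}
\|\bA_i - (\mathbf{BPD})_i\| &\leq C\kappa\Lambda\varepsilon \quad \text{for } i \in J, \label{MaxErr}\\
\frac{1}{m}\sum_{i\in J}\|\bA_i - (\mathbf{BPD})_i\|^2 &\leq \frac{(C\kappa\Lambda\varepsilon)^2}{k}. \label{MeanErr}
\end{align}

\textbf{Code Recovery:} If $\om = m$, then $\alpha(\mathbf{BPD}) \geq \alpha/2$, and all $k$-sparse $\bx, \ox$ with $\|\bA\bx - \bB\ox\| \leq \varepsilon$ satisfy
\begin{align}\label{CodeErr}
\|\bx - \mathbf{D}^{-1}\mathbf{P}^\top\ox\| \leq \frac{2}{\alpha}\left(1 + C\kappa\Lambda\|\bx\|_1\right)\varepsilon.
\end{align}
\end{theorem}

The theorem applies, for some $p$, to every hypergraph allowed in \cite{GH}. The case of main interest is the complete one. Its supports are only sampled, so when $k$ is large almost none of them appear in the data.

\begin{corollary}\label{Universal}
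There are absolute constants $c, C > 0$ such that, whenever $m \geq 2k$, some set of $N \leq Ckm^2\log^2 m$ $k$-sparse codes of norm $\sqrt{k}$ has the following property. For every $\bA$ satisfying \eqref{Spark} and all data \eqref{Model} with $0 < \eta \leq c\beta/(\kappa^5k)$, every solution $\bB$ of Prob.~\ref{Inverse} with at most $m$ columns has exactly $m$, and for suitable $\mathbf{P}$ and $\mathbf{D}$,
\begin{align*}
\|\bA_i - (\mathbf{BPD})_i\| \leq C\kappa\eta \quad \text{for all } i \in [m].
\end{align*}
\end{corollary}

Table~\ref{Compare} sets this beside \cite[Thm.~1]{GH}. The middle column holds for every choice of hypergraph and codes in that theorem, by Thm.~\ref{Old} below.

\begin{table}[h]
\caption{Guarantees for $\om = m \geq 2k$, $\beta = 1$, bounded $\kappa$, and codes of norm $\sqrt{k}$}
\label{Compare}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
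 & \cite[Thm.~1]{GH} & Cor.~\ref{Universal} \\ \hline
Error per unit noise & $\geq \binom{m}{k}/k$ & $O(1)$ \\
Admissible noise & $\leq k/\binom{m}{k}$ & $\Omega(1/k)$ \\
Samples & $> |\cH|(k-1)\binom{m}{k}$ & $O(km^2\log^2 m)$
\end{tabular}
\end{table}

The guarantee for oversized dictionaries also improves. The bound in \cite{GH} gives up $r-1$ atoms per surplus column, so for the complete hypergraph with $m \geq 2k \geq 6$ it says nothing once $\om > m$. If $m \geq 9k$, we may take $p = 1/3$, and \eqref{Jsize} gives up at most one atom per surplus column. Here $\Lambda \leq 2e^{2k(\om-m)/m}$, so the constants stay absolute for $\om \leq m + m/k$.

We turn to optimality. Say that $\bB$ \emph{misses $\bA_i$ by $h$} if every multiple of every column of $\bB$ is at distance at least $h$ from $\bA_i$.

\begin{theorem}\label{Sharp}
Let $m \geq 2k$, and draw $N \geq Ckm^2\log^2 m$ independent Gaussian codes on $\binom{[m]}{k}$, where $C$ is a large absolute constant. Each of the following holds with probability at least $1 - e^{-m}$.

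(a) For $\bA = \mathbf{I}$, some $(20/k, 1/64)$-fit with $m$ columns misses $\bA_1$ by $1/\sqrt{2}$.

(b) For any $\kappa \geq 2$ and $0 < \varepsilon \leq 8/\kappa$, there are a matrix $\bA$ with $\alpha = 1$, $\beta = \kappa$ and an $(\varepsilon, 1/64)$-fit with $m$ columns that misses $\bA_1$ by $\kappa\varepsilon/12$.

(c) If $k$ is sufficiently large and $0 < \varepsilon \leq k2^{-k}$, there are a matrix $\bA$ with orthonormal columns and an $(\varepsilon,1/64)$-fit with $2m$ columns that misses every $\bA_i$ by $2^k\varepsilon/(2k)$.
\end{theorem}

Part (a) shows that the order $1/k$ in \eqref{Threshold} is best possible, and part (b) shows the same for the factor $\kappa$ in \eqref{MaxErr}. In part (c) we have $\Lambda \leq 2^{k+2}$ if $m \geq k^2$, and Thm.~\ref{Main} with $p = 1/4$ recovers a third of the atoms. So for such oversized dictionaries the exponential factor $\Lambda$ is necessary, up to a factor $O(k)$.

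Our last result explains why the hypotheses of \cite{GH} had to change. We first recall their constant. They require more than $(k-1)\binom{\om}{k}$ codes in general linear position on each $S \in \cH$. Let $\sigma$ be the least singular value of any matrix formed from $k$ signals $\bA\bx_t$ whose codes share a support in $\cH$, and let $a := \max_i\|\bA_i\|$. They bound the error by $C_1\varepsilon$, where $C_1 = C_2/\sigma$ for a certain $C_2 \geq 2a$, and their admissible $\varepsilon$ is less than $a/C_1$.

\begin{theorem}\label{Old}
(a) For any hypergraph and codes admitted in \cite[Thm.~1]{GH},
\begin{align*}
C_1 \geq \frac{1}{\sqrt{k}\,\max_t\|\bx_t\|}\binom{\om}{k}.
\end{align*}

(b) For every $k \geq 64$ there are $m > 2k$, a matrix $\bA$ with $m$ columns of norm $\sqrt{2}$ and $\kappa \leq 6k$, and a matrix $\bB$ with at most $11m/16$ columns, such that
\begin{align*}
\bx \in \Fit\big(\bA,\bB,\,2^{3-\sqrt{k}/4}\|\bx\|_1\big)
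\end{align*}
for every $\bx$ supported on $k$ cyclically consecutive indices.
\end{theorem}

Cyclic intervals are the design behind the sample size $m(k-1)\binom{m}{k} + m$ of \cite{GH}. By part (b), no number or choice of codes on that design gives a relative noise tolerance polynomial in $1/k$ and $1/\kappa$. At such noise levels, not even the number of atoms is determined.

\section{Proofs}\label{Proofs}

In the proof of Thm.~\ref{Main}, the letter $C$ denotes constants that depend only on $p$ and may change from line to line. They do not depend on $c$, which is chosen last and sufficiently small.

We first dispose of code recovery by the perturbation argument of \cite{GH}. If $\om = m$, then $J = [m]$. By \eqref{MaxErr} and \eqref{Threshold}, every $2k$-sparse $\bz$ satisfies
\begin{align}\label{Perturb}
\|(\mathbf{BPD} - \bA)\bz\| \leq C\kappa\Lambda\varepsilon\|\bz\|_1 \leq \tfrac{\alpha}{2}\|\bz\|.
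\end{align}
Hence $\alpha(\mathbf{BPD}) \geq \alpha/2$, and \eqref{CodeErr} follows from
\begin{align*}
\tfrac{\alpha}{2}\|\bx - \mathbf{D}^{-1}\mathbf{P}^\top\ox\| &\leq \|\mathbf{BPD}\bx - \bB\ox\| \\
&\leq C\kappa\Lambda\varepsilon\|\bx\|_1 + \varepsilon.
\end{align*}

Dictionary recovery rests on two lemmas. The first passes from the sample to its distribution by standard tools. Let $\gamma_S$ be the standard Gaussian measure on $\R^S$, and let
\begin{align*}
\mu_i := \frac{1}{r}\sum_{S \in \cH,\ i \in S}\gamma_S
\end{align*}
be the law of a code given that it uses $i$.

\begin{lemma}\label{Sampling}
In the setting of Thm.~\ref{Main}, with probability at least $1 - e^{-m}$ the following holds for all $n$, $\bA$, and $\varepsilon > 0$. Every $(\varepsilon,\delta)$-fit $\bB \in \R^{n\times\om}$ satisfies
\begin{align*}
\mu_i\big(\Fit(\bA,\bB,2\varepsilon)\big) \geq 1 - 2\delta \quad \text{for all } i \in [m].
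\end{align*}
\end{lemma}

\begin{proof}
For $k$-sparse $\bx$ and $\ox$, the vectors $\bA\bx - \bB\ox$ lie in a union of at most $\om^{2k}$ subspaces of dimension at most $2k$. On one such subspace, a normalized Gaussian matrix with $n_0$ rows changes all norms by a factor in $[2/3,4/3]$, except with probability $2\cdot 36^{2k}e^{-\Omega(n_0)}$ \cite[Lem.~5.1]{BDDW}. For a fixed $n_0 = O(k\log\om)$, some matrix $\mathbf{G}$ therefore does so on all of them. Among $k$-sparse vectors we then have
\begin{align}\label{Sandwich}
\Fit(\bA,\bB,\varepsilon) &\subseteq \Fit(\mathbf{GA},\mathbf{GB},4\varepsilon/3) \nonumber\\
&\subseteq \Fit(\bA,\bB,2\varepsilon).
\end{align}

Consider the class of all sets $\Fit(\bA',\bB',\varepsilon')$ in which the matrices have $n_0$ rows. It has $d_0 = n_0(m+\om)+1$ real parameters. Write $\Gamma$ for the Gram determinant of a list of vectors, with $\Gamma = 1$ for the empty list. A vector $\bx$ belongs to the set exactly when, for some $T \subseteq [\om]$ with $|T| \leq k$,
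\begin{align*}
\Gamma(\bB'_T) > 0 \quad\text{and}\quad \Gamma(\bB'_T, \bA'\bx) \leq \varepsilon'^2\,\Gamma(\bB'_T).
\end{align*}
This is a Boolean formula in $s \leq 2(\om+1)^k$ polynomial inequalities of degree at most $d = 2k+4$. By \cite[Thm.~2.2]{GJ}, the VC dimension $v$ of the class is at most $2d_0\log_2(8eds) = O(k^2\om\log^2\om)$.

On a class of VC dimension $v$, the frequencies in $O(\delta^{-2}(v + \log(1/\xi)))$ independent samples are all within $\delta$ of the true probabilities, except with probability $\xi$ \cite{LLS}. Take $\xi = e^{-m}/(2m)$. By Chernoff's bound, at least $Nk/(2m)$ codes use a given $i$, except with probability $e^{-Nk/(8m)} \leq \xi$. Given which codes these are, they are independent with law $\mu_i$, and there are enough of them by our assumption on $N$. A union bound over $i$, followed by \eqref{Sandwich}, proves the lemma.
\end{proof}

The second lemma is the main new ingredient. Its sum runs over as many as $\binom{m}{k}$ supports, yet the bound does not involve $m$.

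\begin{lemma}\label{Capacity}
Let $\bA$ satisfy \eqref{Spark} with $\beta = 1$. Let $W \subseteq \R^n$ be a subspace of dimension at most $k$, and let $\bQ$ be the orthogonal projection onto $W^\perp$. Suppose that $\varepsilon, \rho > 0$, $0 < \tau \leq 1$, and $\lambda := 4^6\kappa^5\varepsilon/\tau \leq 1$. For $S \in \binom{[m]}{k}$ put
\begin{align*}
E_S := \big\{\bx \in \R^S : \min_{i\in S}|x_i| \geq \tau,\ \|\bQ\bA\bx\| \leq \varepsilon\big\}.
\end{align*}
Then
\begin{align}\label{CapBound}
\sum_{S:\ \|\bQ\bA_S\|_F > \rho}\gamma_S(E_S) \leq 4\lambda + \frac{2\varepsilon}{\rho}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{Main}]
Rescale so that $\beta = 1$ and $\alpha = 1/\kappa$. By Lem.~\ref{Sampling}, after renaming $2\varepsilon$ as $\varepsilon$ and adjusting the constants, we may assume that
\begin{align}\label{Population}
\mu_i\big(\Fit(\bA,\bB,\varepsilon)\big) \geq 1 - 2\delta \quad\text{for all } i.
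\end{align}
The rest of the argument is deterministic. Set
\begin{align*}
s_0 := \frac{p(1-p)}{8}, \qquad \tau := \frac{\delta}{k}, \qquad \rho := \frac{4\Lambda\varepsilon}{s_0^2}.
\end{align*}
By \eqref{Threshold}, the quantity $\kappa^5k\sqrt{\omega}\,\rho$ is as small as we wish once $c$ is small. In particular, we may assume that $3\kappa\rho < 1/\sqrt{k}$, that $\varepsilon \leq \alpha\tau/4$, that $\lambda \leq 1$, and that the right side of \eqref{CapBound} is at most $s_0^2/\Lambda$.

\emph{Step 1: Matched supports.} For $T \in \binom{[\om]}{k}$, let $W_T$ be the column span of $\bB_T$ and let $\bQ_T$ be the orthogonal projection onto $W_T^\perp$. Call $S \in \cH$ \emph{matched} if $\|\bQ_T\bA_S\|_F \leq \rho$ for some $T$. In that case fix one such $T$, call it $\pi(S)$, and write $\bM_S := \bQ_{\pi(S)}\bA_S$.

Since $\rho < \alpha$, the map $\bA_S - \bM_S$ from $\R^S$ to $W_{\pi(S)}$ is injective. It is therefore bijective, and the columns of $\bB_{\pi(S)}$ are independent. Let $\bz_S(\cdot)$ be its inverse, so that for $\bb \in W_{\pi(S)}$,
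\begin{align}\label{Lift}
\bA\bz_S(\bb) - \bb = \bM_S\bz_S(\bb).
\end{align}
Suppose that $\bb \in W_{\pi(S)} \cap W_{\pi(S')}$ for matched $S$ and $S'$. Omitting the argument $\bb$, we get from \eqref{alphabeta} and \eqref{Lift} that
\begin{align}\label{TwoLifts}
\|\bz_S - \bz_{S'}\| \leq \kappa\big(\|\bM_S\bz_S\| + \|\bM_{S'}\bz_{S'}\|\big).
\end{align}
The right side is at most $\kappa\rho(2\|\bz_S\| + \|\bz_S - \bz_{S'}\|)$, so
\begin{align}\label{CloseLifts}
\|\bz_S - \bz_{S'}\| \leq 3\kappa\rho\|\bz_S\|.
\end{align}
A largest entry of $\bz_S$ has magnitude at least $\|\bz_S\|/\sqrt{k}$. If $\bb \neq \mathbf{0}$, then \eqref{CloseLifts} shows that its index belongs to $S'$.

For $j \in [\om]$, let $\cG_j$ be the set of matched $S$ with $j \in \pi(S)$. If $\cG_j$ is nonempty, the last observation with $\bb = \bB_j$ gives an index common to all members of $\cG_j$. Fix one and call it the \emph{anchor} of $j$. We also have
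\begin{align}\label{Pairs}
|\cG_j \cap \cG_{j'}| \leq \nu r \quad\text{for } j \neq j'.
\end{align}
To see this, take $S$ in the intersection. The span of $\bB_j$ and $\bB_{j'}$ is two-dimensional, so it contains some $\bb \neq \mathbf{0}$ for which $\bz_S(\bb)$ vanishes at the anchor of $j$. A largest entry of $\bz_S(\bb)$ then gives a second index common to all members of $\cG_j \cap \cG_{j'}$, and \eqref{Pairs} follows from Def.~\ref{OverlapDef}.

\emph{Step 2: Popular columns are close to atoms.} Call $j$ \emph{popular} if $|\cG_j| \geq pr$. Let $J$ be the set of anchors of popular columns. For each $i \in J$, choose a popular $\phi(i)$ with anchor $i$. The map $\phi$ is injective.

Fix $i \in J$ and put $\bb = \bB_{\phi(i)}$ and $\cG = \cG_{\phi(i)}$. For $S \in \cG$ let $w_S := \|\bM_S\bz_S(\bb)\|$, and let $\overline{w}^2$ be the average of $w_S^2$ over $\cG$. Let $\bz$ be the vector $\bz_S(\bb)$ for an $S$ minimizing $w_S$, and put $\bz^\circ := \bz - z_i\be_i$.

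By \eqref{TwoLifts}, $\|\bz - \bz_S\| \leq 2\kappa w_S$ for every $S \in \cG$. In particular, the part of $\bz$ outside $S$ has norm at most $2\kappa w_S$. Each index other than $i$ lies in at most $\nu r \leq p|\cG|$ members of $\cG$. Squaring and averaging over $S$ therefore gives
\begin{align}\label{OffAnchor}
(1-p)\|\bz^\circ\|^2 \leq 4\kappa^2\overline{w}^2.
\end{align}
By \eqref{CloseLifts}, $w_S \leq \rho\|\bz_S\| \leq 2\rho\|\bz\|$, so $\|\bz^\circ\| \leq \|\bz\|/2$ for small $c$. We may thus multiply $\bb$ by a nonzero scalar so that $z_i = 1$. Call the result $\bb_i$, and rescale $\bz$, $\bz_S$, and $w_S$ with it. Now $\|\bz\| \leq 2$ and $w_S \leq 4\rho$, and
\begin{align}\label{OneAtom}
\|\bb_i - \bA_i\| \leq \overline{w} + \|\bz^\circ\| \leq C\kappa\overline{w} \leq C\kappa\rho.
\end{align}
Also $\|\bz_S - \be_i\| \leq \|\bz_S - \bz\| + \|\bz^\circ\| \leq C\kappa\rho$, which gives $w_S \leq \|\bM_S\be_i\| + C\kappa\rho^2$. Using this in \eqref{OneAtom},
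\begin{align*}
\|\bb_i - \bA_i\|^2 \leq \frac{C\kappa^2}{r}\sum_{S\in\cG}\|\bM_S\be_i\|^2 + C\kappa^4\rho^4.
\end{align*}

Let $\bm{\Delta}$ be the $n\times m$ matrix with columns $\bb_i - \bA_i$ for $i \in J$ and zero columns elsewhere. We sum the last inequality over $J$, using $\|\bM_S\|_F \leq \rho$, $|\cH| = mr/k$, and $\kappa^2\rho^2 \leq 1/k$, to obtain
\begin{align}\label{AllAtoms}
\|\bm{\Delta}\|_F^2 \leq C\kappa^2\rho^2\, m/k.
\end{align}
Choose $\mathbf{P}$ and $\mathbf{D}$ with $(\mathbf{BPD})_i = \bb_i$ for $i \in J$. Then \eqref{OneAtom} and \eqref{AllAtoms} are \eqref{MaxErr} and \eqref{MeanErr}.

So far $J$ could be empty, and it remains to prove \eqref{Jsize}. Let $L := [m]\setminus J$ and $L' := [\om]\setminus\phi(J)$, with sizes $\ell$ and $\ell' = \ell + \om - m$. We count in two ways how often the atoms in $L$ are used.

\emph{Step 3: Unmatched supports seldom use $L$.} Call $\bx \in \R^S$ \emph{typical} if $\bx \in \Fit(\bA,\bB,\varepsilon)$, all its entries on $S$ have magnitude at least $\tau$, and $\|\bm{\Delta}\bx\| < \alpha\tau/4$. Let $g_S$ be the $\gamma_S$-measure of the typical vectors.

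Fix $i \in L$ and draw $\bx$ from $\mu_i$. The first condition fails with probability at most $2\delta$ by \eqref{Population}, and the second with probability at most $k\tau = \delta$. Each atom of $J$ is used with probability at most $\nu$, so
\begin{align*}
\mathbb{E}\|\bm{\Delta}\bx\|^2 \leq \nu\|\bm{\Delta}\|_F^2 \leq C\kappa^2\omega\rho^2.
\end{align*}
By Markov's inequality, the third condition fails with probability at most $C\kappa^4k^2\omega\rho^2 \leq \delta$. Summing over $i \in L$ yields
\begin{align}\label{Demand}
\sum_{S\in\cH}|S\cap L|\,g_S \geq (1-4\delta)\,\ell r.
\end{align}

Suppose that $S$ meets $L$ and that $\bx \in \R^S$ is typical. Then $\|\bQ_T\bA\bx\| \leq \varepsilon$ for some $T \in \binom{[\om]}{k}$, and we claim that $T$ meets $L'$. Otherwise, $\|\bA\bx - (\bA+\bm{\Delta})\bx'\| \leq \varepsilon$ for some $k$-sparse $\bx'$ supported in $J$, and $\|\bx - \bx'\| \geq \tau$. As in \eqref{Perturb}, the bound \eqref{OneAtom} gives $\alpha(\bA+\bm{\Delta}) \geq \alpha/2$. This leads to the contradiction
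\begin{align*}
\frac{\alpha\tau}{2} \leq \|(\bA+\bm{\Delta})(\bx-\bx')\| \leq \|\bm{\Delta}\bx\| + \varepsilon < \frac{\alpha\tau}{2}.
\end{align*}

At most a fraction $\min\{1, k\ell'/m\}$ of all the sets $T$ meet $L'$. Let $\mathcal{U}$ be the set of unmatched $S \in \cH$ that meet $L$. Applying Lem.~\ref{Capacity} to $W_T$ for each $T$ meeting $L'$ gives
\begin{align*}
\sum_{S\in\mathcal{U}}g_S \leq \frac{s_0^2}{\Lambda}\binom{\om}{k}\min\Big\{1, \frac{k\ell'}{m}\Big\}.
\end{align*}
By Def.~\ref{OverlapDef}, $\sum_{S\in\cH}|S\cap L|^2 \leq \ell r(1+\nu\ell)$. Moreover,
\begin{align*}
(1+\nu\ell)\min\Big\{1,\frac{k\ell'}{m}\Big\} \leq \Big(\frac{k}{m} + \nu\Big)\ell',
\end{align*}
and $\binom{\om}{k}(k/m+\nu) = \Lambda r$ by \eqref{LambdaDef}. Since $g_S^2 \leq g_S$, the Cauchy--Schwarz inequality gives
\begin{align}\label{Unmatched}
\sum_{S\in\mathcal{U}}|S\cap L|\,g_S \leq s_0\sqrt{\ell\ell'}\,r \leq s_0\ell' r.
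\end{align}

\emph{Step 4: Matched supports seldom use $L$.} This step refines the incidence count in \cite[Lem.~4]{GH}. For $i \in J$, let $q_i$ be the number of popular columns with anchor $i$. For matched $S$, let $n_i(S)$ be the number of these that lie in $\pi(S)$, and let $u(S)$ be the number of unpopular columns in $\pi(S)$. We have $k = u(S) + \sum_{i\in J} n_i(S)$, and $n_i(S) \geq 1$ implies $i \in S$. Hence
\begin{align}\label{Excess}
|S\cap L| \leq u(S) + \sum_{i\in J}(n_i(S)-1)_+ .
\end{align}
By \eqref{Pairs}, $\sum_S n_i(S)(n_i(S)-1) \leq q_i(q_i-1)\nu r$. For $1 \leq x \leq q$ we have $(x-1)^2 \leq x(x-1)(q-1)/q$, and so
\begin{align*}
\sum_S (n_i(S)-1)_+^2 \leq (q_i-1)^2\nu r.
\end{align*}
At most $r$ terms are nonzero. By Cauchy--Schwarz and $\nu \leq p^2$, it follows that $\sum_S(n_i(S)-1)_+ \leq (q_i-1)pr$.

Each unpopular column contributes less than $pr$ to $\sum_S u(S)$. The number of unpopular columns plus $\sum_{i\in J}(q_i-1)$ equals $\om - |J| = \ell'$. Summing \eqref{Excess} therefore gives
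\begin{align}\label{Matched}
\sum_{S \text{ matched}}|S\cap L| \leq p\,\ell' r.
\end{align}

Together, \eqref{Demand}, \eqref{Unmatched}, and \eqref{Matched} show that
\begin{align*}
(1-4\delta)\ell \leq (p+s_0)(\ell + \om - m).
\end{align*}
Since $1 - 4\delta - p - s_0 \geq \frac58(1-p)$ and $p + s_0 \leq \frac98 p$, we obtain \eqref{Jsize}.
\end{proof}

The next two proofs use a simple fact about $N \geq Ckm^2\log^2 m$ Gaussian codes. Suppose that a fixed set has $\gamma_S$-measure at most $1/128$ for every $S$. Then, with probability at least $1 - e^{-m}$, it contains at most a fraction $1/64$ of the codes using each atom. This follows from Hoeffding's inequality and a union bound, since each atom is used at least $Nk/(2m)$ times, as in Lem.~\ref{Sampling}.

\begin{proof}[Proof of Cor.~\ref{Universal}]
Take $\cH = \binom{[m]}{k}$, $\om = m$, and $p = 3/4$. Then $\nu < 1/2 < p^2$, $\delta = 1/64$, and $\omega = \Lambda \leq 2$. By Markov's inequality, a Gaussian code has norm above $12\sqrt{k}$ with probability at most $1/144$. Fix a draw for which the conclusions of Thm.~\ref{Main} hold and such long codes make up at most $1/64$ of those using each atom. Rescale every code to norm $\sqrt{k}$.

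A solution of Prob.~\ref{Inverse} for the rescaled codes, padded with zero columns if necessary, is a $(24\eta, 1/64)$-fit for the original codes. Thm.~\ref{Main} gives the error bound. It also gives $\alpha(\mathbf{BPD}) > 0$, so no padding occurred.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Sharp}]
In each case it suffices to fit a Gaussian vector $\bx$ on any given support $S$ with probability at least $127/128$.

(a) Let $\bB_1 = \be_1+\be_2$ and $\bB_i = \be_i$ for $i \geq 2$. This misses $\be_1$ by $1/\sqrt{2}$. If $1 \notin S$, the fit is exact. Otherwise, delete the entry of least magnitude on $S\setminus\{1\}$. Since $\be_1 = \bB_1 - \bB_2$, what remains is a combination of at most $k$ columns of $\bB$. A standard normal $g$ has $\Pr(|g| > t) \leq e^{-t/2}$, so the deleted entry exceeds $20/k$ in magnitude with probability at most $e^{-10(k-1)/k} \leq e^{-5} < 1/128$.

(b) In $\R^{m+1}$, with basis $\be_0,\ldots,\be_m$, let $\bA_1 = \be_1$ and $\bA_i = \be_i + s\be_0$ for $i \geq 2$. Then $\alpha = 1$ and $\beta^2 = 1 + s^2\min\{2k, m-1\}$. Choose $s > 0$ so that $\beta = \kappa$. As $\kappa \geq 2$ and $2k \leq 4(k-1)$, we have $(k-1)s^2 \geq 3\kappa^2/16$.

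Put $h = \kappa\varepsilon/8 \leq 1$, and obtain $\bB$ from $\bA$ by replacing $\bA_1$ with $\be_1 + h\be_0$. This misses $\bA_1$ by $h/\sqrt{1+h^2} \geq \kappa\varepsilon/12$. If $1 \notin S$, the fit is exact. Otherwise, obtain $\ox$ from $\bx$ by subtracting $hx_1/(s(k-1))$ from each entry on $S\setminus\{1\}$. The $\be_0$-components cancel, and
\begin{align*}
\|\bA\bx - \bB\ox\| = \frac{h|x_1|}{s\sqrt{k-1}} \leq \frac{\varepsilon|x_1|}{3}.
\end{align*}
Finally, $\Pr(|x_1| > 3) < 1/128$.

(c) Let $\bA_i = \be_i \in \R^{m+1}$, and let $\bB$ have columns $\be_i \pm h\be_0$ with $h = 2^k\varepsilon/k \leq 1$. This misses each atom by $h/2$. It fits $\bx$ whenever $|\sum_{i\in S}\sigma_ix_i| \leq b := k2^{-k}$ for some signs $\sigma_i$. Such signs exist with probability tending to one, by the second moment argument for number partitioning \cite{KKLO}, which we recall.

Let $Z$ count the suitable sign vectors whose first sign is positive. As $k \to \infty$,
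\begin{align*}
\mathbb{E}Z = (1+o(1))\,2^{k-1}\frac{2b}{\sqrt{2\pi k}} \to \infty.
\end{align*}
Two distinct such sign vectors with inner product $\varrho k$ are both suitable with probability at most $4b^2/(2\pi k\sqrt{1-\varrho^2})$. We always have $1 - \varrho^2 \geq 2/k$, and only a fraction $e^{-\Omega(\sqrt{k})}$ of the pairs have $|\varrho| > k^{-1/4}$. Thus $\mathbb{E}Z^2 = (1+o(1))(\mathbb{E}Z)^2$, and $\Pr(Z > 0) \to 1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Old}]
(a) Put $M = \binom{\om}{k}$ and $R = \max_t\|\bx_t\|$, and fix $S \in \cH$. Project the codes supported in $S$ onto two of its coordinates, and divide the lines through the origin of that plane into $M$ sectors of angle $\pi/M$. Some sector contains $k$ of the projections. The corresponding codes lie within $\pi R/(2M)$ of a common hyperplane of $\R^S$, so the $k\times k$ matrix they form has least singular value at most $\sqrt{k}\pi R/(2M)$. The spectral norm of $\bA_S$ is at most $\sqrt{k}a$. Hence the $k$ corresponding signals form a matrix with least singular value at most $k a\pi R/(2M)$. The quantity $\sigma$ is normalized in \cite{GH} by a further factor $1/\sqrt{k}$,\footnote{That is, $\sigma$ stands for $\min_{S\in\cH}L_k(\bA\mathbf{X}_{I(S)})$ in the notation of \cite{GH}, where $L_k$ is the least singular value of any $k$ columns divided by $\sqrt{k}$.} so $\sigma \leq \sqrt{k}a\pi R/(2M)$ and $C_1 \geq 2a/\sigma \geq M/(\sqrt{k}R)$.

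(b) Take a connected $4$-regular graph of girth greater than $2k$, which exists by \cite{ES}. Say it has $n$ vertices and $m = 2n$ edges, and let $v_0, v_1, \ldots, v_m = v_0$ be an Euler tour. Define $\bA_i := \be_{v_i} - \be_{v_{i-1}} \in \R^n$.

Since all degrees are four, $\beta \leq \sqrt{8}$. The edges supporting a $2k$-sparse $\bz$ form a forest. Up to sign, $z_i$ is then the sum of the entries of $\bA\bz$ on one side of edge $i$ in its tree, so $|z_i| \leq \sqrt{2k}\|\bA\bz\|$. Thus $\alpha \geq 1/(2k)$ and $\kappa \leq 6k$.

Let $q = \lfloor\sqrt{k}/4\rfloor$. A \emph{block} is a set of $q$ consecutive vertices of the tour, starting at a position in $[0,m)$ divisible by $\lceil k/2\rceil$. There are at most $3m/k$ blocks. The columns of $\bB$ are all the $\be_v$, together with $\be_v \pm \be_w$ for each unordered pair of distinct vertices in a common block. Their number is at most $m/2 + 3mq^2/k \leq 11m/16$.

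If $\bx$ is supported on $k$ cyclically consecutive indices, then $\by = \bA\bx$ is supported on a path of $k+1$ vertices, and this path contains a block $V$. The $2^q$ subset sums of $(y_v)_{v\in V}$ lie in an interval of length at most $\|\by\|_1 \leq 2\|\bx\|_1$. Subtracting the two closest gives a nonzero $\bu \in \{0,\pm1\}^V$ with
\begin{align*}
|\langle\bu,\by\rangle| \leq \frac{2\|\bx\|_1}{2^q-1} \leq 2^{3-\sqrt{k}/4}\|\bx\|_1.
\end{align*}
The restriction of $\by$ to $V$ is within this distance of the hyperplane $\bu^\perp \subset \R^V$. Fix $w$ with $u_w \neq 0$. The hyperplane is spanned by the $q-1$ vectors $\be_v - u_vu_w\be_w$ with $v \in V\setminus\{w\}$, each of which is a column of $\bB$ up to sign. The other $k+1-q$ coordinates of $\by$ take one column each, for a total of $k$.
\end{proof}

\section{Discussion}\label{Discussion}

For random codes, fitting the data with the right number of atoms already forces a dictionary to be accurate. It also forces the dictionary, once rescaled, to have a lower restricted isometry constant within a factor of two of the true one. No constraint on coherence, conditioning, or coefficient size has to be imposed during learning. The guarantee therefore applies to the output of any algorithm that attains a small enough residual.

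The number of distinct supports plays a larger role in stability than in uniqueness. A few well-chosen supports determine the dictionary \cite{GH}, but they can leave a competitor so many spare subspaces that it approximates the data extremely well with the wrong atoms (Thm.~\ref{Old}(b)). Surplus columns have the same effect (Thm.~\ref{Sharp}(c)). The ratio $\Lambda$ accounts for both.

Thm.~\ref{Main} does not contain \cite[Thm.~1]{GH} as a special case. We use Gaussian codes where that theorem accepts any codes in general linear position. We also use the full spark condition, whereas its dictionary recovery needs injectivity only on unions of two members of $\cH$. Finally, we prove code recovery only for $\om = m$.

Several questions remain. We do not expect the power $\kappa^5$ in \eqref{Threshold} to be optimal, and we have not tried to minimize the sample size. The proof of Lem.~\ref{Capacity} uses rotation invariance, and an extension to other coefficient laws would be useful. In particular, the limit $1/k$ in Thm.~\ref{Sharp}(a) is the size of the smallest Gaussian coefficient. For arbitrary codes of norm $\sqrt{k}$, the same example rules out recovery only at noise $\sqrt{k/(k-1)}$. Can codes whose entries are bounded away from zero tolerate noise of constant size?

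\begin{thebibliography}{99}

\bibitem{OF}
B.~Olshausen and D.~Field, ``Emergence of simple-cell receptive field properties by learning a sparse code for natural images,'' \emph{Nature}, vol.~381, pp.~607--609, 1996.

\bibitem{GH}
C.~Garfinkle and C.~Hillar, ``On the uniqueness and stability of dictionaries for sparse representation of noisy signals,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019, arXiv:1606.06997.

\bibitem{GTC}
P.~Georgiev, F.~Theis, and A.~Cichocki, ``Sparse component analysis and blind source separation of underdetermined mixtures,'' \emph{IEEE Trans. Neural Netw.}, vol.~16, pp.~992--996, 2005.

\bibitem{AEB}
M.~Aharon, M.~Elad, and A.~Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol.~416, pp.~48--67, 2006.

\bibitem{HS}
C.~Hillar and F.~Sommer, ``When can dictionary learning uniquely recover sparse data from subsamples?'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~6290--6297, 2015.

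\bibitem{SWW}
D.~Spielman, H.~Wang, and J.~Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. Conf. Learning Theory}, 2012.

\bibitem{CG}
J.~Cohen and N.~Gillis, ``Identifiability of complete dictionary learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~1, pp.~518--536, 2019.

\bibitem{GJB}
R.~Gribonval, R.~Jenatton, and F.~Bach, ``Sparse and spurious: dictionary learning with noise and outliers,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1407.5155.

\bibitem{SH}
Y.~Sun and K.~Huang, ``Global identifiability of overcomplete dictionary learning via L1 and volume minimization,'' in \emph{Proc. Int. Conf. Learning Representations}, 2025.

\bibitem{AV}
P.~Awasthi and A.~Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' in \emph{Proc. IEEE FOCS}, 2018, arXiv:1804.08603.

\bibitem{PKG}
K.~Peng, J.~Kleinberg, and N.~Garg, ``A testable theory of atomic features,'' arXiv:2610.05794, 2026.

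\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{GJ}
P.~Goldberg and M.~Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, pp.~131--148, 1995.

\bibitem{LLS}
Y.~Li, P.~Long, and A.~Srinivasan, ``Improved bounds on the sample complexity of learning,'' \emph{J. Comput. Syst. Sci.}, vol.~62, pp.~516--527, 2001.

\bibitem{KKLO}
N.~Karmarkar, R.~Karp, G.~Lueker, and A.~Odlyzko, ``Probabilistic analysis of optimum partitioning,'' \emph{J. Appl. Probab.}, vol.~23, pp.~626--645, 1986.

\bibitem{ES}
P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, pp.~251--257, 1963.

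\end{thebibliography}

\section{Appendix}\label{App}

To prove Lem.~\ref{Capacity}, we map the sets $E_S$ into $\R^k$ and thicken their images into disjoint tubes. Each tube has much larger Gaussian measure than the set it came from, while disjoint tubes have total measure at most one.

We keep the notation of the lemma, write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and set $\theta := \alpha/4 \leq 1/4$. Then $\lambda = 4\varepsilon/(\theta^5\tau)$, and $\lambda \leq 1$ implies $\varepsilon \leq \theta\tau/4$.

For $S \in \binom{[m]}{k}$, let $K_S \subseteq \R^S$ be the span of the right singular vectors of $\bQ\bA_S$ with singular value at most $\theta$. Put $d_S := k - \dim K_S$. This is the number of directions in which the span of $\bA_S$ departs substantially from $W$. Two auxiliary lemmas come first.

\begin{lemma}\label{Nearby}
For all $S, S' \in \binom{[m]}{k}$, we have $|S\setminus S'| \leq d_S + d_{S'}$.
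\end{lemma}

\begin{proof}
Let $Y$ be the kernel of the map $(\bv,\bu) \mapsto \Pi_W\bA(\bv-\bu)$ from $K_S\times K_{S'}$ to $W$. Its dimension is at least $k - d_S - d_{S'}$. For $(\bv,\bu) \in Y$ we have $\bA(\bv-\bu) = \bQ\bA(\bv-\bu)$, and so
\begin{align*}
4\theta\|\bv-\bu\| \leq \theta(\|\bv\| + \|\bu\|).
\end{align*}
If $\bv$ vanishes on $S\cap S'$, then $\bv$ and $\bu$ have disjoint supports, and the inequality forces both to be zero. Restricting $\bv$ to $S\cap S'$ is thus injective on $Y$, so $\dim Y \leq |S\cap S'|$.
\end{proof}

Using $\Pi_W\bA$ as our map to $\R^k$ could distort volumes by a factor exponential in $k$. The next lemma supplies a map with no distortion on a prescribed subspace.

\begin{lemma}\label{Chart}
Let $K$ be $\{\mathbf{0}\}$ or one of the spaces $K_S$. There is a linear map $\Psi: \R^m \to \R^k$, isometric on $K$, such that
\begin{align}\label{ChartBounds}
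\|\Psi\bz\| \leq \|\bz\|, \qquad 3\theta\|\bz\| \leq 2\|\Psi\bz\| + \|\bQ\bA\bz\|
\end{align}
whenever all vectors in $\bz + K$ are $2k$-sparse.
\end{lemma}

\begin{proof}
Since $\theta < \alpha$, the map $\Pi_W\bA$ is injective on $K$. Let $V$ be the orthogonal complement of $\Pi_W\bA K$ in $W$. Then $\dim K + \dim V \leq k$, so we may regard the orthogonal product $K\times V$ as a subspace of $\R^k$. Define
\begin{align*}
\Psi\bz := (\Pi_K\bz,\ \Pi_V\bA\bz).
\end{align*}
As $\Pi_V\bA$ vanishes on $K$, this is isometric on $K$. For the same reason, and because $\beta = 1$,
\begin{align*}
\|\Pi_V\bA\bz\| = \|\Pi_V\bA(\bz - \Pi_K\bz)\| \leq \|\bz - \Pi_K\bz\|,
\end{align*}
which gives the first inequality.

For the second, choose $\bu \in K$ with $\Pi_W\bA\bz = \Pi_W\bA\bu + \Pi_V\bA\bz$. Then $\bA(\bz-\bu) = \Pi_V\bA\bz + \bQ\bA\bz - \bQ\bA\bu$, so
\begin{align*}
4\theta\|\bz-\bu\| \leq \|\Pi_V\bA\bz\| + \|\bQ\bA\bz\| + \theta\|\bu\|.
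\end{align*}
Both $\|\bu\|$ and $\|\bz\|$ are at most $\|\Pi_K\bz\| + \|\bz-\bu\|$. Using these two bounds in turn gives
\begin{align*}
3\theta\|\bz\| \leq 4\theta\|\Pi_K\bz\| + \|\Pi_V\bA\bz\| + \|\bQ\bA\bz\|,
\end{align*}
and the claim follows since $4\theta \leq 1$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{Capacity}]
By Lem.~\ref{Nearby}, at most one $S$ has $d_S = 0$. For it, write $\bM = \bQ\bA_S$. Markov's inequality applied to $\exp(-\|\bM\bx\|^2/(2\varepsilon^2))$ gives
\begin{align*}
\gamma_S(E_S) \leq \frac{\sqrt{e}}{\det(\mathbf{I} + \varepsilon^{-2}\bM^\top\bM)^{1/2}} \leq \frac{2\varepsilon}{\|\bM\|_F}.
\end{align*}
If this support appears in \eqref{CapBound}, it contributes at most $2\varepsilon/\rho$. We show that the supports with $d_S \geq 1$ contribute at most $4\lambda$ in total.

Let $b_d(t)$ be the standard Gaussian measure of the centered ball of radius $t$ in $\R^d$, and let $\gamma_V$ denote the standard Gaussian measure on a subspace $V$. Define
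\begin{align*}
F_S := \big\{\bv \in K_S : \min_{i\in S}|v_i| \geq \tau/2,\ \|\bQ\bA\bv\| \leq \varepsilon\big\}.
\end{align*}
Write $\bx \in E_S$ as $\bv + \bw$, with $\bv \in K_S$ and $\bw \perp K_S$. The vectors $\bQ\bA\bv$ and $\bQ\bA\bw$ are orthogonal, so each has norm at most $\varepsilon$. Hence $\|\bw\| \leq \varepsilon/\theta \leq \tau/4$ and $\bv \in F_S$. Thus
\begin{align}\label{Thin}
\gamma_S(E_S) \leq \gamma_{K_S}(F_S)\; b_{d_S}(\varepsilon/\theta).
\end{align}
If $d_S = k$, then $F_S$ and $E_S$ are empty, so we may assume that $1 \leq d_S < k$.

Choose $S_0 \in \binom{[m]}{k}$ minimizing $d_S$. By Lem.~\ref{Nearby}, $|S\setminus S_0| \leq 2d_S$ for all $S$. Divide the remaining supports into two families, and assign to each family a space $K$:
\begin{align*}
\text{near:}\quad & |S\setminus S_0| \leq k/2, & K &= K_{S_0};\\
\text{far:}\quad & |S\setminus S_0| > k/2, & K &= \{\mathbf{0}\}.
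\end{align*}
For near $S$ and $S'$ we have $|S\cup S'\cup S_0| \leq 2k$. Therefore, in either family, the map $\Psi$ of Lem.~\ref{Chart} satisfies \eqref{ChartBounds} on $\R^{S\cup S'}$ for any two members $S$ and $S'$. In either family we also have
\begin{align}\label{Codim}
\dim K_S - \dim(K_S\cap K) \leq 3d_S.
\end{align}
For near $S$, the left side equals $\dim(K_S + K) - \dim K$, which is at most $|S\setminus S_0| + d_{S_0} \leq 3d_S$. For far $S$, it equals $k - d_S$, and $k < 2|S\setminus S_0| \leq 4d_S$.

Fix one family and a member $S$. On $K_S$, \eqref{ChartBounds} gives $\theta\|\bv\| \leq \|\Psi\bv\| \leq \|\bv\|$. Since $\Psi$ is isometric on $K_S\cap K$, \eqref{Codim} shows that at most $3d_S$ singular values of its restriction to $K_S$ differ from one. The Jacobian of this restriction is therefore at least $\theta^{3d_S}$. Because $\Psi$ does not increase norms on $K_S$, a change of variables yields
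\begin{align}\label{Jacobian}
\gamma_{\Psi K_S}(\Psi F_S) \geq \theta^{3d_S}\,\gamma_{K_S}(F_S).
\end{align}

Put $h := \theta\tau/4$ and define the tube
\begin{align*}
U_S := \{\Psi\bv + \bw : \bv \in F_S,\ \bw \perp \Psi K_S,\ \|\bw\| < h\} \subseteq \R^k.
\end{align*}
Let $S' \neq S$ be in the same family, and take $\bv \in F_S$ and $\bv' \in F_{S'}$. An index in $S\setminus S'$ shows that $\|\bv-\bv'\| \geq \tau/2$. By \eqref{ChartBounds},
\begin{align*}
\|\Psi\bv - \Psi\bv'\| \geq \tfrac12\big(\tfrac32\theta\tau - 2\varepsilon\big) \geq 2h.
\end{align*}
So the tubes of one family are pairwise disjoint.

The Gaussian measure of $U_S$ is $\gamma_{\Psi K_S}(\Psi F_S)\,b_{d_S}(h)$. Comparing the Gaussian density with its value at the origin gives
\begin{align*}
\frac{b_d(\varepsilon/\theta)}{b_d(h)} \leq e^{h^2/2}\Big(\frac{\varepsilon}{\theta h}\Big)^d \leq 2\Big(\frac{4\varepsilon}{\theta^2\tau}\Big)^d.
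\end{align*}
Combining this with \eqref{Thin} and \eqref{Jacobian}, we find that
\begin{align*}
\gamma_S(E_S) \leq 2\lambda^{d_S}\,\gamma_{\R^k}(U_S) \leq 2\lambda\,\gamma_{\R^k}(U_S).
\end{align*}
By disjointness, each of the two families contributes at most $2\lambda$ to the sum. This proves \eqref{CapBound}.
\end{proof}

\end{document}
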